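# Algorithms for Multi-Armed Bandits that Hide Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Private bandit algorithms are meant to conceal whether a person took part, but the usual definition conceals only the value of a reward. A patient who declines a trial gives her slot to the next one, and every later patient moves up by one round. We study the regret needed to hide this change in the stochastic multi-armed bandit problem. For $\epsilon$-private Bernoulli bandits with a known horizon, we find the exact analogue of the Lai–Robbins constant. Without the horizon, the constant is strictly larger on every nontrivial instance and for every $\epsilon$. The loss is exactly a factor $e$ in the worst case, and we compute it on every instance as $\epsilon\to0$. We also determine the minimax regret up to logarithms: with $K$ arms, the additive cost of privacy can be $K^2/\epsilon$ instead of $K/\epsilon$. Finally, for any $\delta>0$, an anytime $(\epsilon,\delta)$-private algorithm keeps the non-private constant.

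## 1 Introduction

In the stochastic $K$-armed bandit problem, an agent repeatedly chooses one of $K$ arms and sees a random reward from that arm alone. In a clinical trial the arms are treatments and the rewards are the outcomes of successive patients. Later treatments depend on earlier outcomes, so a published allocation list can leak information about patients.

Tossou and Dimitrakakis (2016) set out three goals for a private bandit algorithm. It should hide whether an individual is present, it should work without knowing the horizon, and its regret should be close to the non-private optimum. Their definition, like later ones, compares two inputs that differ in a single round.

That comparison falls short of the first goal when patients are served from a queue. If one patient opts out, the same allocation list is applied to a shifted queue, and every later reward may change. We require the allocation list to be insensitive to this change, and call the requirement *participation privacy*.

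Bandit feedback makes the shift costly to hide. A patient who is moved across a switch of arms reveals a different outcome. Deleting $s$ patients can therefore rewrite $s$ rewards in *every* uninterrupted run of an arm at once. Evidence against an arm cannot be accumulated in small pieces, and this brings the three goals into conflict.

### 1.1 Related Work

Private stochastic bandits were first studied by Mishra and Thakurta (2015) and by Tossou and Dimitrakakis (2016). When neighbouring inputs differ in one round, pure privacy adds regret of order $K\log T/\epsilon$ (Shariff and Sheffet 2018; Sajed and Sheffet 2019). The minimax rate is then $\min\{T,\sqrt{KT}+K/\epsilon\}$ up to logarithms (see Luu 2026).

The closest work is that of Azize et al. (2025). They find the optimal Bernoulli constant for that neighbouring relation, and approach it within any factor above one by batched versions of the anytime policies KL-UCB and IMED. Our asymptotic lower bounds follow their idea of paying for a change of instance partly through privacy and partly through a likelihood ratio.

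Neighbouring by insertion and deletion was studied for ordered datasets by Casacuberta et al. (2022), and for streams by Andersson et al. (2026), who also describe concurrent work by Chan et al. Andersson et al. show that for $\delta>0$ it costs little in continual counting. We know of no earlier regret bounds for stochastic bandits under this relation.

We borrow several other ideas:

- reward tables as the private input (see Azize and Basu 2024);
- clipped likelihood ratios (Canonne et al. 2019);
- the sparse vector technique (see Dwork and Roth 2014);
- estimating first and verifying afterwards (Jin et al. 2021);
- randomly shifted geometric schedules from online bidding, where the ratio $e$ also appears (Chrobak et al. 2008).

The trade-off between selecting one arm and discarding many, which drives Theorem 3.2, occurs under joint privacy in Luu (2026).

### 1.2 Our Contributions

- We give the exact asymptotic regret of $\epsilon$-participation-private Bernoulli bandits with a known horizon, in closed form (Theorem 3.4).
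- We prove that not knowing the horizon changes the leading constant, even on instances where privacy is otherwise free. Our bounds on this loss match in the worst case, and on every instance as $\epsilon\to0$ (Theorem 3.5 and Corollary 3.1).
- We determine the minimax regret for all $T\ge K\ge2$ and $\epsilon\le1$, up to a factor $\log^2T$ (Theorem 3.2).
- We show that the three goals are compatible, with the Lai–Robbins constant, as soon as $\delta>0$ (Theorem 3.6).

## 2 Preliminaries

### 2.1 Multi-Armed Bandit

At round $t$ the algorithm draws an arm $a_t$ from $\pi(\cdot\mid a_{1:t-1},r_{1:t-1})$ and observes $r_t\in[0,1]$. In the regret analysis, arm $a$ gives i.i.d. rewards with mean $\mu_a$. Let $\mu_*=\max_a\mu_a$ and $\Delta_a=\mu_*-\mu_a$, and let $N_a(T)$ count the pulls of $a$. The regret is
$$\mathcal R_T=\sum_a\Delta_a\,\mathbb E N_a(T).$$
Sums over $a$ run over the suboptimal arms.

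A *known-horizon* algorithm may depend on $T$, and an *anytime* algorithm may not. Either is *consistent* if $\mathcal R_T=o(T^c)$ for all $c>0$ on all Bernoulli instances with means in $(0,1)$. The best coefficient of $\log T$ without privacy is $\sum_a\Delta_a/\mathrm{kl}(\mu_a,\mu_*)$, where $\mathrm{kl}$ is the Bernoulli relative entropy (Lai and Robbins 1985). All our asymptotic statements concern means in $(0,1)$.

### 2.2 Differential Privacy

The input is an arbitrary infinite list $x=(x_1,x_2,\dots)$ with one row $x_t\in[0,1]^K$ per person. The algorithm observes $r_t=x_{t,a_t}$.

**Definition 2.1.** An algorithm is *$(\epsilon,\delta)$-participation private* if
$$\mathbb P_x(a_{1:T}\in E)\le e^\epsilon\,\mathbb P_{x'}(a_{1:T}\in E)+\delta$$
for all $T$, all sets $E$, and all lists $x,x'$ such that one is obtained from the other by deleting a row. We omit $\delta$ when it is zero.

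A replacement is a deletion followed by an insertion, so $\epsilon$-participation privacy implies the usual $2\epsilon$-privacy.

A *batch* is a block of consecutive pulls of one arm, and a *run* is a maximal batch. We call the rewards of a batch its *word*, and the individual rewards its *letters*. The following is immediate.

**Fact 2.1.** Fix the arm and the rounds of a batch, and delete row $t_0$. If the batch ends before $t_0$, its word is unchanged. Otherwise one letter is deleted and one is appended, so the sum changes by at most one. If the batch starts at or after $t_0$, the deleted letter is the first.

### 2.3 The Edit Divergence

For $0<p<q<1$ and $\epsilon>0$, define
$$z=\max\Big\{p,\ \ 1-(1-q)e^{\epsilon},\ \ \frac{q}{q+(1-q)e^{\epsilon/(1-p)}}\Big\},\qquad f(r)=r\log\frac zq+(1-r)\log\frac{1-z}{1-q},$$
$$D=D_\epsilon(p,q)=f(p)=\mathrm{kl}(p,q)-\mathrm{kl}(p,z),\qquad \theta=\frac D\epsilon,\qquad w=\frac{z-p}{\max\{z,1-p\}}.$$
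These quantities are continuous in $(p,q,\epsilon)$, and $w$ is nondecreasing in $q$. We have $D=\mathrm{kl}(p,q)$ exactly when $z=p$, which holds for large $\epsilon$. We write $D_a,\theta_a,w_a$ for the values at $(p,q)=(\mu_a,\mu_*)$.

**Lemma 2.1.**

1. $D-\epsilon\le f\le\epsilon$ on $[0,1]$. At least one of $z=p$, $f(0)=\epsilon$ and $f(1)=D-\epsilon$ holds.
2. $D_{c\epsilon}\ge cD_\epsilon$ for $c\in(0,1]$, and $D\ge\min\{\epsilon,1\}(q-p)^2/4$.
3. $w\le\theta\le(q-p)/\max\{q,1-p\}<1$.

For $\theta\in[0,1]$, let $\rho(\theta)\in[1,e]$ be the solution of
$$\rho\log\rho-\rho+1=\theta .$$
It increases continuously from $\rho(0)=1$ to $\rho(1)=e$. Since the left side is at most $(\rho-1)^2$, we have $\rho(\theta)\ge1+\theta$. Concavity of the logarithm gives $\rho\log y\le y-1+\theta$, with equality at $y=\rho$. Hence
$$\rho(\theta)=\inf_{y>1}\frac{y-1+\theta}{\log y}.\tag{2.1}$$

## 3 Participation-Private Stochastic Multi-Armed Bandits

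The probability of an action sequence $\mathbf a=a_{1:T}$ depends on the list only through the rewards $\mathbf r$ read along $\mathbf a$. It equals
$$V(\mathbf a\mid\mathbf r)=\prod_t\pi(a_t\mid a_{1:t-1},r_{1:t-1}).$$
All our lower bounds use the next lemma. Proofs that are omitted or sketched in the main text are given in full in Appendix A.

**Lemma 3.1.** Let the algorithm be $\epsilon$-participation private. Fix $\mathbf a$, with $J$ runs in total, and integers $d_0,\dots,d_J\ge0$. Suppose that for each $j$, the $j$th word of $\mathbf r'$ is obtained from that of $\mathbf r$ by

- dropping the first $d_0+\dots+d_{j-1}$ letters (all of them if the word is shorter),
- deleting $d_j$ of the remaining letters, and
- padding on the right with arbitrary letters.

Then $V(\mathbf a\mid\mathbf r)$ and $V(\mathbf a\mid\mathbf r')$ are within a factor $\exp(\epsilon\sum_{j=0}^Jd_j)$ of each other.

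*Proof.* First suppose that $r'_t=r_t$ for $t<t_0$, and that $r'_t=r_{t+1}$ whenever $t_0\le t<T$ and $a_{t+1}=a_t$. Then some list $x$ has $x_{t,a_t}=r_t$ for $t\le T$ and $x_{t+1,a_t}=r'_t$ for $t_0\le t\le T$. Along $\mathbf a$ this list gives $\mathbf r$, and after deleting row $t_0$ it gives $\mathbf r'$. So the two probabilities are within a factor $e^\epsilon$.

This step deletes a chosen letter of one run and the first letter of each later run. It appends an arbitrary letter to each of these runs. Apply it $d_0$ times with $t_0=1$, then $d_1$ times in run 1, then $d_2$ times in run 2, and so on. ∎

### 3.1 The DP-Elim Algorithm

Our first algorithm is batched successive elimination. One deletion can affect all batches, so they share the privacy budget.

> **Algorithm 1: DP-Elim** (a set of arms, horizon $T\ge2$, budget $\epsilon$)
>
> Let $G=\lceil\log_2T\rceil$ and $L=\log(3KGT)$. For $s=1,\dots,G$:
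>
> 1. Play each remaining arm for one batch of length $2^s$.
> 2. Add Laplace noise of scale $KG/\epsilon$ to each batch sum and divide by $2^s$.
> 3. Discard the arms whose estimate is more than $2c_s$ below the largest, where $c_s=\sqrt{L/2^s}+KGL/(\epsilon2^s)$.

**Theorem 3.1.** DP-Elim is $\epsilon$-participation private. If its set contains an optimal arm, then
$$\mathcal R_T\le1+\sum_a\Big(2+\frac{256L}{\Delta_a}+\frac{32KGL}{\epsilon}\Big).$$

The privacy term is quadratic in $K$. The next theorem shows that this cannot be avoided in general.

**Theorem 3.2.** For $T\ge K\ge2$ and $\epsilon\in(0,1]$, let
$$\Phi=\min\Big\{T,\ \ \sqrt{KT}+\frac{K^2}\epsilon,\ \ K^{1/3}T^{2/3}+\sqrt{\frac{KT}\epsilon}\Big\}.$$
The minimax regret of $\epsilon$-participation-private algorithms lies between $c\,\Phi$ and $C\,\Phi\log^2T$, for universal $c,C>0$.

*Proof sketch.* By Lemma 3.1, all arms pulled at most $n$ times together reveal at most $n\epsilon$ nats. Discarding the bad half of the arms therefore takes about $K/\epsilon$ pulls of each. The alternative is to explore uniformly and select a single arm. ∎

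For $\epsilon=1$ and $T=K^{5/2}$ the rate is $K^2$, against $K^{7/4}$ under the usual definition.

### 3.2 The DP-Verify Algorithm

To reach the optimal constant we need a statistic that grows by $D$ per pull and moves by at most $\epsilon$ per deletion. The sum of $f$ is too sensitive, because the deleted and appended letters can both lower it. Let $g=f-D$, and for a word $r$ of length $n$ define
$$W(r)=\max_{I}\Big\{D|I|+\min_{I'\subseteq I}\sum_{t\in I'}g(r_t)\Big\}.$$
Here $I$ and $I'$ range over intervals of positions, possibly empty.

**Lemma 3.2.**

1. Deleting a letter and appending another changes $W$ by at most $\epsilon$. If the deleted letter is the first, the change is at most $D$.
2. For independent letters with means at least $q$, $\ \mathbb Ee^W\le(n+1)^2$.
3. For independent letters with means at most $p$ and any $\gamma>0$, $\ \mathbb P(W\le(1-\gamma)nD)\le n^2e^{-\gamma^2\theta^2n/2}$.

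Shifting the newest batch uses a share $\theta$ of the budget. We can therefore keep the older evidence at a discount, through the update $S\leftarrow W+(1-\theta)S$. Frequent small batches lose evidence to this discount, while rare large batches overshoot. The growth ratio $\rho(\theta)$ balances the two.

The algorithm works in epochs. Each has a scale $h$ and a shift $U$.

- **Known horizon.** There is one epoch, covering all $T$ rounds, with $h=\log T$ and $U=0$. We set $M=1$ and $\eta=3h^{-1/10}$. If $\eta>1/2$ we run DP-Elim instead.
- **Anytime.** The parameters are $\eta\in(0,1/2]$, $M\ge e$ and $h_0\ge1$. Draw $U_0$ uniformly from $[0,1]$. Epoch $j\ge1$ has scale $h_j=h_0M^{j-1+U_0}$ and a fresh uniform $U\in[0,1]$. It covers the rounds with $h_j<\log t\le Mh_j$, and rounds before the first epoch play arm 1. We take $h_0$ so large that $3\sum_jh_j^{-1/10}\le\eta$ for every $U_0$.

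The algorithm keeps a count $k$ of failed tests, initially zero. It uses budgets $\epsilon_k=(1-\eta)^2\eta^k\epsilon$ and secret independent exponential variables $Z_0,Z_1,\dots$ of mean one.

> **Algorithm 2: one epoch of DP-Verify**, with $\gamma=h^{-1/10}$, stopped when the epoch ends
>
> 1. **Pilot.** Play each arm for a batch of length $\lceil\sqrt h\rceil$. Add Laplace noise of scale $K/(\gamma\epsilon)$ to each sum, and let $\hat\mu_a$ be the noisy mean clipped to $[0,1]$. The *leader* $b$ maximises $\hat\mu$. The *suspects* are the arms with $\hat\mu_a\le\hat\mu_b-4\gamma$. If there are none, go to step 5.
> 2. **Plan.** Each suspect is tested with $(p,q)=(\hat\mu_a+\gamma,\ \hat\mu_b-2\gamma)$. The leader is tested on the flipped rewards $1-r$, with $(p,q)=(1-\hat\mu_b+\gamma,\ 1-\hat\mu_b+2\gamma)$. For each tested arm, define $D,\theta,W$ with budget $\epsilon_k$. Set $S_a=0$, $\lambda_0=0$ and, for $i\ge1$,
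> $$\lambda_i=h\,\rho(\theta)^{i-1+U},\qquad n_i=\Big\lceil\frac{1+2\gamma}{1-\gamma}\cdot\frac{\lambda_i-(1-\theta)\lambda_{i-1}}{D}\Big\rceil .$$
> Batch $i$ of the arm has length $n_i$. Batch 1 is due at once, and batch $i+1$ is due when $\log t>\lambda_i$.
> 3. **Collect.** Play due batches until none is due. After batch $i$ of arm $a$, with word $r$, set $S_a\leftarrow W(r)+(1-\theta)S_a$ and set its *level* to $\lambda^a=\lambda_i$.
> 4. **Test.** Draw a fresh exponential $Y$ of mean $2/\gamma$. The test passes if
> $$\min_{a\text{ tested}}\big(S_a-(1+\gamma)\lambda^a\big)+Z_k-Y\ge0 .$$
> If it passes, call DP-Elim on the non-suspects until a batch is due, then return to step 3. If it fails, increase $k$ by one and go to step 5.
> 5. **Fallback.** Call DP-Elim on all arms.
>
> The $i$th call of DP-Elim in the epoch has horizon $\lceil e^{Mh}\rceil$ and budget $\gamma\epsilon/(2i^2)$.

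**Theorem 3.3.** Both versions of DP-Verify are $\epsilon$-participation private.

The next two theorems are our main results. They hold for every $\epsilon>0$. The lower bounds are for Bernoulli rewards, and the upper bounds hold for all rewards in $[0,1]$.

**Theorem 3.4 (known horizon).** Let $C_\epsilon(\mu)=\sum_a\Delta_a/D_a$. Every consistent $\epsilon$-participation-private algorithm has
$$\liminf_{T\to\infty}\frac{\mathcal R_T}{\log T}\ge C_\epsilon(\mu).$$
Known-horizon DP-Verify has $\limsup_T\mathcal R_T/\log T\le C_\epsilon(\mu)$.

**Theorem 3.5 (anytime).** Every consistent anytime $\epsilon$-participation-private algorithm has
$$\limsup_{T\to\infty}\frac{\mathcal R_T}{\log T}\ge\sum_a\frac{\Delta_a}{D_a}\max\{\rho(w_a),\,1+\theta_a\}.$$
For every $\tau>0$ there are parameters, depending only on $\tau,K,\epsilon$, with which anytime DP-Verify has
$$\limsup_{T\to\infty}\frac{\mathcal R_T}{\log T}\le(1+\tau)\sum_a\frac{\Delta_a}{D_a}\,\rho(\theta_a).$$

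*Proof sketch.* For the lower bounds, we make a bad arm look optimal by deleting zeros or inserting ones. This costs $D_a$ per pull, and each edit also erases one letter of every later run. An anytime algorithm must keep enough unerased evidence at all scales of $\log T$, and a potential argument bounds the cost of doing so. For the upper bounds, tests almost never fail on stochastic data, so the planned batches dominate the regret. ∎

**Corollary 3.1.** Consider Bernoulli instances with at least one suboptimal arm.

1. For every $\epsilon$, each consistent anytime $\epsilon$-participation-private algorithm has $\limsup_T\mathcal R_T/\log T\ge C_\epsilon(\mu)+\sum_a\Delta_a/\epsilon$. In particular, it attains the Lai–Robbins constant on no instance.
2. Let $\theta^0_a=\Delta_a/\max\{\mu_*,1-\mu_a\}$. As $\epsilon\to0$, we have $\epsilon C_\epsilon(\mu)\to\sum_a\Delta_a/\theta_a^0$. Both bounds of Theorem 3.5, without the factor $1+\tau$ and multiplied by $\epsilon$, tend to $\sum_a\rho(\theta^0_a)\Delta_a/\theta^0_a$.
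3. For every $\epsilon>0$ and $K\ge2$, with the infimum taken over anytime $\epsilon$-participation-private algorithms,
$$\inf_\pi\ \sup_\mu\ \limsup_{T\to\infty}\frac{\mathcal R_T}{C_\epsilon(\mu)\log T}=e .$$

*Proof.* Part 1 is the term $1+\theta_a$, together with $D_a\le\mathrm{kl}(\mu_a,\mu_*)$. For part 2, $z\to q$ as $\epsilon\to0$, so $w_a\to\theta^0_a$, and Lemma 2.1 gives $\theta_a\to\theta^0_a$. In part 3 the upper bound follows from $\rho\le e$. For the lower bound, an algorithm with a finite supremum is consistent. Let one mean tend to 1 and the others to 0. Then $z\to1$, so $w_a\to1$ and $\rho(w_a)\to e$. ∎

### 3.3 The KL-UCB-Int Algorithm

For $\delta>0$ we use an idea of Tossou and Dimitrakakis: release statistics at intervals, with square-summable privacy losses. We let the intervals grow and add noise to each batch sum.

Choose $\sigma$ with $K/\sigma^2+2\sqrt{K\log(1/\delta)}/\sigma\le\epsilon$, and put
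$$n_j=\sum_{i\le j}i^3,\qquad v_j=\frac{\sigma^2}{n_j^2}\sum_{i\le j}i^2,\qquad F_{t,j}=\log\big(j^2\,t\log^2(et)\big).$$
Let $\mathrm{kl}_+(y,q)=\mathrm{kl}(\max\{y,0\},q)$ if $y<q$, and $0$ otherwise.

> **Algorithm 3: KL-UCB-Int**
>
> The $j$th batch of an arm has length $j^3$, and its sum is released with noise $\mathcal N(0,\sigma^2j^2)$. Let $\tilde\mu_{a,j}$ be the total of the first $j$ releases of arm $a$, divided by $n_j$.
>
> Play the first batch of each arm. Whenever a new batch starts, at round $t$, give it to the arm that maximises
> $$U_{a,j}(t)=\sup\Big\{q\in[0,1]:\ n_j\,\mathrm{kl}_+\big(\tilde\mu_{a,j}+\sqrt{2v_jF_{t,j}},\,q\big)\le F_{t,j}\Big\},$$
> where $j$ is that arm's number of completed batches.

**Theorem 3.6.** For $\epsilon>0$ and $\delta\in(0,1)$, KL-UCB-Int is anytime and $(\epsilon,\delta)$-participation private, and
$$\limsup_{T\to\infty}\frac{\mathcal R_T}{\log T}\le\sum_a\frac{\Delta_a}{\mathrm{kl}(\mu_a,\mu_*)}.$$

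## 4 A Numerical Example

The table evaluates our coefficients of $\log T$ on the two-armed instance of Tossou and Dimitrakakis, with means $0.9$ and $0.6$. The entries come from the formulas; we ran no simulations.

| $\epsilon$ | No privacy | Known horizon | Anytime, lower bound | Anytime, upper bound ($\tau\to0$) |
|---|---|---|---|---|
| 1 | 0.96 | 1.10 | 1.81 | 2.01 |
| 0.1 | 0.96 | 9.11 | 17.38 | 17.44 |

At $\epsilon=0.1$, not knowing the horizon multiplies the optimal constant by about $1.9$.

## 5 Conclusion and Future Work

Under pure privacy, hiding participation changes the optimal constant and the dependence on the number of arms. It also makes knowledge of the horizon matter at first order. An anytime algorithm that hides participation can keep the Lai–Robbins constant if and only if $\delta>0$.

For a fixed instance and fixed $\epsilon$, the two bounds of Theorem 3.5 do not coincide, and the exact anytime constant remains open. So do the logarithmic factors in Theorem 3.2 and the exact constants for other reward families. The parameters of DP-Verify were chosen for the proofs, and a version tuned for moderate horizons would be useful.

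## A Collected Proofs

### A.1 Proof of Lemma 2.1

Since $z<q$, the function $f$ is affine and decreasing. The inequality $f(0)\le\epsilon$ says that $z$ is at least the second term in its definition. The inequality $D-f(1)=(1-p)(f(0)-f(1))\le\epsilon$ says that $z$ is at least the third. In both cases equality corresponds to equality, which proves part 1.

For $y\in[p,q]$ we have $\mathrm{kl}(y,q)=f(y)+\mathrm{kl}(y,z)$, and
$$D=\frac{y-p}{y}f(0)+\frac pyf(y)=\frac{y-p}{1-p}\big(D-f(1)\big)+f(y).$$
With part 1 this gives
$$D=\min_{y\in[p,q]}\min\Big\{\epsilon\,\frac{y-p}y+\frac py\mathrm{kl}(y,q),\ \ \epsilon\,\frac{y-p}{1-p}+\mathrm{kl}(y,q)\Big\},$$
and the minimum is attained at $y=z$. This shows $D_{c\epsilon}\ge cD_\epsilon$. Taking $y=z$ and $y=q$ gives part 3.

Finally, consider either expression. If the coefficient of $\epsilon$ is at least $(q-p)/2$, the second bound of part 2 is immediate. Otherwise $q-y\ge(q-p)/2$ and the coefficient of $\mathrm{kl}(y,q)$ is at least $1/2$, so the bound follows from Pinsker's inequality. ∎

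### A.2 Proof of Theorem 3.1

There are at most $KG$ releases, and earlier releases determine the position of each batch. By Fact 2.1 each release costs $\epsilon/(KG)$, which proves privacy.

By the Hoeffding and Laplace tail bounds, an estimate at stage $s$ errs by more than $c_s$ with probability at most $3e^{-L}$. So with probability at least $1-1/T$ none does. On that event optimal arms survive, and an arm played in stage $s+1\ge2$ has $\Delta_a\le4c_s$. This implies
$$2^s\le\max\Big\{\frac{64L}{\Delta_a^2},\ \frac{8KGL}{\epsilon\Delta_a}\Big\}.$$
If $s+1$ is its last stage, the arm is pulled at most $2^{s+2}$ times. An arm played only in stage 1 is pulled at most twice. ∎

### A.3 Proof of Theorem 3.2

**Upper bound.** Arms with $\Delta_a\le\sqrt{KL/T}$ cost at most $\sqrt{KTL}$ in total. Applying the counts from A.2 to the other arms shows that DP-Elim has regret $O(\sqrt{KTL}+K^2GL/\epsilon)$.

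Alternatively, play each arm for one batch of length $n=\lceil(T/K)^{2/3}+\sqrt{T/(K\epsilon)}\rceil$. Then commit to an arm drawn with probability proportional to $\exp(\epsilon\cdot\text{sum}/2)$. Each sum has sensitivity one, so this exponential mechanism is $\epsilon$-private. The chosen arm has expected gap at most $2\sqrt{\log(2K)/(2n)}+2\log K/(n\epsilon)$. The regret is thus $O(\log K)\,(K^{1/3}T^{2/3}+\sqrt{KT/\epsilon})$.

**Lower bound.** Let $R$ be the algorithm's worst-case regret, and put $k=K-1$ and $n=\lfloor32R/k\rfloor$. Draw a uniform subset $\mathcal B\subseteq\{2,\dots,K\}$. Arms in $\mathcal B$ have mean 0 and the others are Bernoulli$(1/2)$. Let $\mathcal L$ be the set of arms in $\{2,\dots,K\}$ pulled at most $n$ times.

Fix $\mathbf a$ and two sets $\mathcal B,\mathcal B'$ that agree outside $\mathcal L$. Draw independent rewards along $\mathbf a$ from $\mathcal B$. Drop the first $n$ letters of every run and pad with fresh draws from $\mathcal B'$. The result has the law of rewards drawn from $\mathcal B'$, so Lemma 3.1 gives $\mathbb P_{\mathcal B}(\mathbf a)\le e^{n\epsilon}\mathbb P_{\mathcal B'}(\mathbf a)$.

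Given $\mathbf a$ and $\mathcal B\setminus\mathcal L$, each value of $\mathcal B\cap\mathcal L$ therefore has probability at most $e^{n\epsilon}2^{-|\mathcal L|}$. For $X=|\mathcal L\cap\mathcal B|-|\mathcal L\setminus\mathcal B|$ we get $\mathbb Ee^{X/4}\le e^{n\epsilon+k/32}$, and hence
$$\mathbb EX\le4n\epsilon+k/8 .$$
Markov's inequality gives $\mathbb E|\mathcal L\cap\mathcal B|\ge k/2-2R/(n+1)\ge7k/16$.

Suppose that $\mathbb P_{\mathcal B}(i\in\mathcal L)<1/2$ whenever $i\notin\mathcal B$. Then $\mathbb EX\ge3k/16$, so $n\ge k/(64\epsilon)$ and $R\ge k^2/(2048\epsilon)$.

Otherwise, in some instance an arm $i$ of mean $1/2$ has $\mathbb P(N_i\le n)\ge1/2$. We may assume $n\le T/2$, since otherwise $R\ge T/64$. Raise the mean of $i$ by
$$\Delta=\min\Big\{\frac14,\ \frac16\max\Big\{\frac1{\sqrt n},\frac1{n\epsilon}\Big\}\Big\},$$
read as $1/4$ if $n=0$. The event $N_i\le n$ keeps probability at least $1/4$:

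- If $\Delta\le1/(6\sqrt n)$, apply Pinsker's inequality to the first $n$ rewards of arm $i$. Their relative entropy is at most $4n\Delta^2$.
- If $\Delta\le1/(6n\epsilon)$, fix $\mathbf a$ with $N_i\le n$ and flip each zero of arm $i$ with probability $2\Delta$. Each flip costs a factor at most $e^{2\epsilon}$. By Jensen's inequality, $\mathbf a$ keeps a fraction $e^{-4\epsilon n\Delta}\ge1/2$ of its probability.

Thus $R\ge\Delta T/8$. Since $n\le32R/k$, this gives $R\ge c\min\{T,\ K^{1/3}T^{2/3}+\sqrt{KT/\epsilon}\}$. Combining the two cases with $R\ge\sqrt{KT}/20$ (Auer et al. 2002) completes the proof. ∎

### A.4 Proof of Lemma 3.2

Recall that $-\epsilon\le g\le\epsilon-D$. Let $r'$ be obtained from $r$ by deleting one letter and appending another.

Take an optimal interval $I$ for $r$. Its undeleted letters form an interval of $r'$ of length at least $|I|-1$. Each subinterval of that interval is a subinterval of $I$, possibly with the deleted letter removed from its interior. So $W(r')\ge W(r)-D-(\epsilon-D)$. The first letter is never interior, so deleting it loses at most $D$.

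Conversely, take an optimal interval for $r'$. Suppose it has letters on both sides of the deletion. The same positions in $r$ hold the deleted letter and all letters of the interval except the last. The length is unchanged, and the inner minimum falls by at most $\epsilon$. Otherwise, removing the appended letter if it is present leaves an interval of $r$, and this loses at most $D$. Only the second case can occur when the first letter is deleted. This proves part 1.

Taking $I'=I$ gives $e^W\le\sum_I\exp\sum_{t\in I}f(r_t)$. For a letter of mean $\mu\ge q$, convexity gives
$$\mathbb Ee^{f(r_t)}\le\mu\frac zq+(1-\mu)\frac{1-z}{1-q}\le1 .$$
This proves part 2.

Taking $I$ to be the whole word gives $W\ge nD+\min_{I'}\sum_{t\in I'}g(r_t)$. In part 3 we have $\mathbb Eg(r_t)\ge0$ and $|g|\le\epsilon$. Apply Hoeffding's inequality to each of the at most $n^2$ nonempty intervals. ∎

### A.5 Proof of Theorem 3.3

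Fix a transcript up to round $T$. It consists of the uniform shifts, all Laplace releases and all test outcomes. It determines the actions and the position and parameters of every batch. Its density is a product of Laplace densities and of the probability, over the $Z$'s and $Y$'s, of the test outcomes.

By Fact 2.1, the pilot of an epoch costs at most $\gamma\epsilon$. The calls of DP-Elim in that epoch cost at most $\gamma\epsilon$ together.

Each score $S_a$ changes by at most $\epsilon_k$ when row $t_0$ is deleted. We show this by induction on the number of batches. If the latest batch starts at or before $t_0$, only that batch can change, and Lemma 3.2 applies. Otherwise the latest batch loses its first letter, and the change is at most $D+(1-\theta)\epsilon_k=\epsilon_k$. The minimum in step 4 therefore also changes by at most $\epsilon_k$.

Take noise values that give the fixed outcomes on one of the two lists. Increase each $Z_k$ in use by $\epsilon_k$, and increase the $Y$ of each failed test by $2\epsilon_k$. The new values give the same outcomes on the other list. The shift of $Z_k$ costs $\epsilon_k$. The shift of $Y$ costs $\gamma\epsilon_k\le\gamma\epsilon$ and occurs at most once per epoch. The total cost is at most
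$$\sum_k\epsilon_k+3\epsilon\sum_{\text{epochs}}\gamma\le(1-\eta)\epsilon+\eta\epsilon=\epsilon .\qquad∎$$

### A.6 Upper Bounds in Theorems 3.4 and 3.5

Fix an epoch and condition on the past, on $U_0$ and on the $Z$'s. Asymptotic notation refers to $h\to\infty$.

**Sizes.** Every tested pair has $0<p\le q-\gamma$ and $q<1$. Lemma 2.1 gives $\theta\ge\min\{1,1/\epsilon\}\gamma^2/4$. Call a batch *planned* if it can fall due within the epoch. Since $\rho(\theta)\ge1+\theta$, there are $O(\gamma^{-2})=o(h)$ planned batches, tests and calls of DP-Elim. All levels in use lie in $[h,3Mh]$.

We have $k\le\log h$, and $k=0$ when the horizon is known. Hence $\epsilon/\epsilon_k\le\mathrm{poly}(h)$, and all planned lengths lie between $h/\epsilon$ and some $\bar n=\mathrm{poly}(h)$.

**The good event.** Once the plan is made, draw the rewards of all planned batches and all the $Y$'s in advance. Call the epoch *good* if

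- every pilot estimate is within $\gamma$ of its mean,
- every planned batch has $W>(1-\gamma)n_iD$, and
- every $Y$ is at most $\gamma h$.

When the pilot is accurate, part 3 of Lemma 3.2 applies to every tested arm, with exponent at least of order $\gamma^6h=h^{2/5}$. The Hoeffding, Laplace and exponential tail bounds cover the other two conditions. So the epoch fails to be good with probability at most
$$\psi(h)=\mathrm{poly}(h)\,e^{-ch^{3/10}},$$
where $\psi$ depends neither on the instance nor on $h_0$.

In a good epoch, induction gives $S_a\ge(1+2\gamma)\lambda^a$. Since $Z_k\ge0$, every test passes. For large $h_0$, the anytime version therefore satisfies, at the start of any epoch,
$$\mathbb E[\epsilon/\epsilon_k\mid U_0]\le(1-\eta)^{-2}\prod_j\big(1+\psi(h_j)/\eta\big)\le(1-\eta)^{-3}.\tag{A.1}$$

Now fix the instance, and let $h$ be so large that $6\gamma$ is below every positive gap. After an accurate pilot, the leader is optimal and the suspects are exactly the suboptimal arms.

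**Calls without an optimal arm.** Such a call follows a passed test in which an optimal arm is a suspect. If $\mu_*\ge\hat\mu_b-2\gamma$, that arm has mean at least its $q$. Otherwise the leader's flipped rewards have mean at least their $q$. So part 2 of Lemma 3.2 applies to some tested arm $a$ that is determined by the pilot.

Independence of the batches, Jensen's inequality and induction give
$$\mathbb Ee^{S_a}\le(\bar n+1)^{2/\theta}\le B,$$
for a deterministic $B=\exp(O(\gamma^{-2}\log h))$. A given test then passes with probability at most $\min\{1,Be^{Z_k-(1+\gamma)\lambda^a}\}$. The call that follows lasts at most $e^{\lambda^a}$ rounds. Its expected regret is at most
$$\min\{e^{3Mh},Be^{Z_k-\gamma h}\}\le Be^{-\gamma h}\sum_{0\le i\le\log h}\min\{e^{Z_i},e^{(3M+1)h}\}.$$
Now average over the $Z$'s, using $\mathbb E\min\{e^{Z},e^y\}=1+y$. All such calls together cost $\mathrm{poly}(h)Be^{-\gamma h}=o(1)$.

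**Other small terms.** The pilot costs $O(\sqrt h)$. Calls that include an optimal arm cost nothing in a good epoch. In other epochs they cost $\mathrm{poly}(h)$ in expectation by Theorem 3.1, because they use fresh rewards. Planned batches after an inaccurate pilot cost $\mathrm{poly}(h)$. The last two costs arise with probability at most $\psi(h)$, so they contribute $o(1)$.

**Planned batches, known horizon.** After an accurate pilot, the pair $(p,q)$ of suspect $a$ is within $3\gamma$ of $(\mu_a,\mu_*)$, and $\epsilon_0\to\epsilon$. The arm receives one batch, of length $(1+o(1))\log T/D_a$. This proves the upper bound in Theorem 3.4.

**Planned batches, anytime.** Consider an epoch with $h<\log T$. Let $y=\min\{\log T,Mh\}$ and $\rho=\rho(\theta)$. Averaging over $U$ gives
$$\mathbb E\lambda_1=\frac{h(\rho-1)}{\log\rho}\le\rho h,\qquad \mathbb E\sum_{i\ge1}\lambda_i\mathbf 1\{\lambda_i<y\}=\frac{y-h}{\log\rho}.$$
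For $i\ge1$ we have $\lambda_{i+1}-(1-\theta)\lambda_i=\lambda_i\,\rho\log\rho$. So the batches of an arm that are due by round $T$ have expected total length at most $(1+o(1))\rho y/D+o(h)$.

By (2.1),
$$\frac\rho D=\inf_{u>1}\frac{(u-1)/D+1/\epsilon_k}{\log u}.$$
By Lemma 2.1, this is at most $\epsilon/\epsilon_k$ times its value at budget $\epsilon$. Put $C'=\sum_a\Delta_a\rho(\theta_a)/D_a$. By continuity and (A.1), the epoch's expected regret up to round $T$, given $U_0$, is at most $((1-\eta)^{-3}C'+o(1))\,y$.

The values $y$ of all epochs sum to at most $\log T+\sum_jh_j\mathbf 1\{h_j<\log T\}$. This is always at most $3\log T$, and its mean over $U_0$ is at most $(1+1/\log M)\log T$. The rounds before $h$ becomes large cost $O(1)$. Hence
$$\limsup_T\mathcal R_T/\log T\le(1-\eta)^{-3}(1+1/\log M)\,C'.$$
Choose $\eta$ small, then $M$ large, then $h_0$ large. ∎

### A.7 Lower Bound in Theorem 3.4

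Fix a suboptimal arm $i$, and let $\ell_1,\dots,\ell_J$ be the lengths of its runs up to round $T$. Define
$$m_0=0,\qquad m_j=m_{j-1}+(\ell_j-w_im_{j-1})^+,$$
$$\mathcal E=\min\Big\{D_im_J,\ \ \min_{s\ge0}\Big[\epsilon s+D_i\sum_j(\ell_j-s)^+\Big]\Big\}.$$
We think of $\mathcal E$ as the evidence against arm $i$ that survives editing. Note that $m\mapsto m+(\ell-w_im)^+$ is nondecreasing.

**Lemma A.1.** For a consistent $\epsilon$-participation-private algorithm, and any $C>0$ and $\kappa\in(0,1)$,
$$\mathbb P_\mu\big(N_i(T)\le C\log T,\ \ \mathcal E\le(1-\kappa)\log T\big)\to0 .$$

*Proof.* Put $h=\log T$ and $p=\mu_i$. Choose $q\in(\mu_*,1)$ with $D:=D_\epsilon(p,q)\le(1+\kappa)D_i$, and let $z,f$ correspond to $(p,q)$. Let $\mu'$ be the instance in which arm $i$ has mean $q$.

Call $(\mathbf a,\mathbf r)$ *regular* if, in every segment of successive pulls of $i$, the number of ones is within $h^{2/3}$ of $p$ times the length. Kolmogorov's inequality for the first $\lfloor Ch\rfloor$ rewards of the arm gives $\mathbb P_\mu(N_i\le Ch,\text{ not regular})\to0$.

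Fix $\mathbf a$ in the event of the lemma. Let $s_0=0$ if $\mathcal E=D_im_J$, and otherwise let $s_0$ be a minimising $s$. Draw independent $r_t\sim\mathrm{Ber}(\mu_{a_t})$.

*Rewriting the rewards.* We build $\mathbf r'$ and a weight $\Lambda$ by treating the runs of all arms in order. Start with $\Lambda=1$ and offset $u=\lceil s_0+h^{9/10}\rceil$. For a run of length $\ell$, put $n=(\ell-u)^+$. One of two schemes is used throughout.

- **Deletion**, if $z=p$ or $f(0)=\epsilon$. Let $v=(z-p)/z$. Keep the last $n$ letters. If the arm is $i$, delete each kept zero independently with probability $v/(1-p)$. Given their number, the survivors are then i.i.d. $\mathrm{Ber}(z)$. Pad on the right with fresh draws from $\mu'$.
- **Insertion**, otherwise, so that $f(1)=D-\epsilon$. Let $v=(z-p)/(1-p)$. Begin with $\ell-n$ fresh draws from $\mu'$. Fill each of the other $n$ places with the first unused old letter of the run. If the arm is $i$, each place instead receives an inserted one with probability $v$, independently. These $n$ letters are then i.i.d. $\mathrm{Ber}(z)$.

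For a run of arm $i$, multiply $\Lambda$ by $\exp(-\sum f)$, where the sum is over the $\mathrm{Ber}(z)$ letters. Then add the number $d$ of deleted or inserted letters to $u$.

The factor $e^{-f}$ is the density of $\mathrm{Ber}(q)$ with respect to $\mathrm{Ber}(z)$. So, given the earlier runs, the weighted law of each new word is its law under $\mu'$. It follows that $\mathbb E[\Lambda V(\mathbf a\mid\mathbf r')]=\mathbb P_{\mu'}(\mathbf a)$. Apply Lemma 3.1, exchanging $\mathbf r$ and $\mathbf r'$ in the insertion scheme. With $u$ the final offset,
$$\mathbb P_{\mu'}(\mathbf a)\ge\mathbb E\big[\Lambda e^{-\epsilon u}\,V(\mathbf a\mid\mathbf r)\big].\tag{A.2}$$

*The cost.* Fix $\mathbf r$ such that $(\mathbf a,\mathbf r)$ is regular. A run of arm $i$ adds $\epsilon d+\sum f$ to $\epsilon u-\log\Lambda$. Under deletion, this is the sum of $f$ over the last $n$ old letters. Under insertion, it is $Dd$ plus the sum of $f$ over the first $n-d$ old letters. In both cases it is $Dn+O(h^{2/3})$.

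At most $Ch^{1/10}$ runs of arm $i$ have $n>0$. If $m$ is the total of their values $n$, then
$$\epsilon u-\log\Lambda\le\epsilon s_0+Dm+o(h),\qquad m\le\sum_j(\ell_j-s_0)^+ .$$

Given the earlier coins, $d$ has mean at least $vn-h^{2/3}$ and variance at most $Ch$. Also $v\ge w_i$. By Chebyshev's inequality and a union bound, with probability at least $1/2$ all these runs have $d\ge w_in-2h^{2/3}$, once $T$ is large.

The total shortfall is $O(h^{23/30})$, which the initial offset covers. So the offset is always at least $w_i$ times the running total of $n$ over the runs of arm $i$. Induction then gives $m\le m_J$. On this event,
$$\epsilon u-\log\Lambda\le(1+\kappa)\mathcal E+o(h)\le(1-\kappa^2+o(1))h,$$
uniformly in $\mathbf a$ and $\mathbf r$.

*Conclusion.* Summing (A.2) over $\mathbf a$ gives
$$\mathbb P_\mu\big(N_i\le Ch,\ \mathcal E\le(1-\kappa)h,\ \text{regular}\big)\le2\,T^{1-\kappa^2+o(1)}\,\mathbb P_{\mu'}(N_i\le Ch).$$
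Arm $i$ is the only optimal arm under $\mu'$. By consistency and Markov's inequality, the last probability is at most $T^{-1+o(1)}$. ∎

Since $\mathcal E\le D_iN_i(T)$, the lemma with $C=1/D_i$ gives $\liminf_T\mathbb EN_i(T)/\log T\ge1/D_i$. Summing over the arms proves the lower bound. ∎

### A.8 Lower Bound in Theorem 3.5

We may assume that $c=\limsup_T\mathcal R_T/\log T$ is finite. Fix a suboptimal arm $i$ and write $D=D_i$, $w=w_i$. For real $h\ge1$, let $N(h)$ and $\mathcal E(h)$ be the values of $N_i$ and $\mathcal E$ at round $\lfloor e^h\rfloor$. Lemma A.1 and Markov's inequality give
$$\mathbb P\big(\mathcal E(h)\ge(1-\kappa)h\big)\to1\quad\text{for every }\kappa\in(0,1).\tag{A.3}$$

**Two potentials.** We construct nondecreasing sequences $E_j$, with $E_0=0$, that bound $\mathcal E$ from above after $j$ runs and satisfy
$$\log^+(E_j/m)\le\frac{\ell_j}{\Gamma m}\qquad\text{for all }m\ge E_{j-1},\ m>0 .\tag{A.4}$$

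First take $E_j=Dm_j$. With $y=D\ell_j/m$, monotonicity gives $E_j/m\le1+(y-w)^+$. By (2.1), (A.4) holds with $\Gamma=\rho(w)/D$.

Next let $\beta=\epsilon/(\epsilon+D)$ and $B=\epsilon^{1-\beta}D^\beta$, and take
$$E_j=B\Big(\sum_{k\le j}\ell_k^{1/\beta}\Big)^{\beta}.$$
Put $\sigma=E_j/\epsilon$ and $s=(1-\beta)\sigma$. The weighted AM–GM inequality gives $(\ell-s)^+\le\beta\,\ell^{1/\beta}\sigma^{1-1/\beta}$. Hence
$$\mathcal E\le\epsilon s+D\sum_{k\le j}(\ell_k-s)^+\le(1-\beta)\epsilon\sigma+\beta\epsilon\sigma=E_j .$$
The same inequality gives $1/(1+y)\le\beta^\beta(1-\beta)^{1-\beta}y^{\beta-1}$. Integrate this from $0$ to $y=(B\ell_j/m)^{1/\beta}$ to get
$$\log^+\frac{E_j}m\le\beta\log(1+y)\le\beta^\beta(1-\beta)^{1-\beta}\frac{B\ell_j}m=\frac{\epsilon D}{\epsilon+D}\cdot\frac{\ell_j}m .$$
So (A.4) holds with $\Gamma=(1+\theta_i)/D$.

**Averaging over scales.** Use either potential, and define
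$$Q_i(H)=\sum_{t\le e^H}\frac{\mathbf 1\{a_t=i\}}{\max\{1,\log t\}}=\frac{N(H)}H+\int_1^H\frac{N(h)}{h^2}\,dh .$$
Let $\mathcal H$ be the set of $h\in[1,H]$ such that $\mathcal E(h)\ge(1-\kappa)h$ and $a_{\lfloor e^h\rfloor}\ne i$. Measure it by $dh/h$. The second condition removes expected measure at most $\sum_t\mathbb P(a_t=i)/t$, which is finite because $\mathbb EN_i(t)=O(\log t)$. By (A.3), $\mathcal H$ has expected measure $(1-o(1))\log H$.

Let $h_j$ be the larger of 1 and the logarithm of the last round of run $j$. For $h\in\mathcal H$, take the least $j$ with $E_j\ge(1-\kappa)h$. That run is complete by round $\lfloor e^h\rfloor$, so
$$\max\{E_{j-1},(1-\kappa)h_j\}\le(1-\kappa)h\le E_j .$$
Apply (A.4) with $m$ equal to the left side, and sum over the runs completed by round $e^H$. The measure of $\mathcal H$ is at most
$$\sum_j\frac{\ell_j}{\Gamma(1-\kappa)h_j}\le\frac{Q_i(H)}{\Gamma(1-\kappa)} .$$
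As $\kappa$ is arbitrary,
$$\liminf_{H\to\infty}\frac{\mathbb EQ_i(H)}{\log H}\ge\frac{\max\{\rho(w_i),1+\theta_i\}}{D_i}.$$
The integral form of $Q_i$ gives $\sum_i\Delta_i\,\mathbb EQ_i(H)\le(c+o(1))\log H$. Comparing the two bounds completes the proof. ∎

### A.9 Proof of Theorem 3.6

**Privacy.** The privacy loss of the releases is $\sum(d\xi/s+d^2/(2s^2))$. Here the $\xi$ are independent standard normals. The noise scale $s$ and the change $d$ in the batch sum are determined by the earlier releases. By Fact 2.1, on every path,
$$\sum\frac{d^2}{s^2}\le\frac K{\sigma^2}\sum_jj^{-2}\le\frac{2K}{\sigma^2}.$$
The Gaussian martingale tail bound shows that the loss exceeds $K/\sigma^2+2\sqrt{K\log(1/\delta)}/\sigma$ with probability at most $\delta$. This gives $(\epsilon,\delta)$-privacy.

**Regret.** We adapt the KL-UCB argument of Garivier and Cappé (2011). Fix an optimal arm $*$, and let $A_t$ be the event that $U_{*,j}(t)<\mu_*$ for some $j$. These events decrease with $t$. The noise in $\tilde\mu_{*,j}$ has variance $v_j$, so the Gaussian and Chernoff bounds give
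$$\mathbb P(A_t)\le2\sum_je^{-F_{t,j}}\le\frac4{t\log^2(et)} .$$
A batch started at round $t$ ends by round $9t$. So the batches started at rounds $t$ where $A_t$ holds have expected total length at most $\sum_{t'}\mathbb P(A_{\lceil t'/9\rceil})<\infty$.

Any other batch $j+1$ of a suboptimal arm $a$ that starts by round $T$ requires $U_{a,j}(T)\ge\mu_*$. Fix $\kappa>0$, and let $j_T$ be the least $j$ with $n_j\ge(1+\kappa)\log T/\mathrm{kl}(\mu_a,\mu_*)$. Since $n_jv_j=O(1/j)$, we have, uniformly in $j\ge j_T$,
$$\frac{F_{T,j}}{n_j}\le\frac{\mathrm{kl}(\mu_a,\mu_*)}{1+\kappa}+o(1),\qquad v_jF_{T,j}=o(1).$$
For large $T$ and $j\ge j_T$, the inequality $U_{a,j}(T)\ge\mu_*$ therefore forces $\tilde\mu_{a,j}\ge\mu_a+c$ for a constant $c>0$. This has probability at most $2e^{-c'n_j}$ for some $c'>0$, which is summable against the batch lengths $(j+1)^3$.

Hence $\mathbb EN_a(T)\le n_{j_T}+O(1)$. Since $n_{j+1}/n_j\to1$ and $\kappa$ is arbitrary, the bound follows. ∎
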